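\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\GS}{\mathsf G}
\newcommand{\T}{\mathsf T}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm d}

\title{Global Optimization of Gaussian Landscapes:\\ Exact Thresholds for Every Polynomial Budget}
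\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Swarm methods spend many evaluations of a non-convex objective in the hope of reaching deeper minima. We determine what these evaluations can achieve on isotropic Gaussian landscapes (mixed spherical spin glasses) in high dimension $d$. There are thresholds $0=E_0<E_1\le E_2\le\cdots$, given by a one-dimensional variational formula and converging to the depth of the global minimum, such that every depth strictly between $E_{k-1}$ and $E_k$ costs $\Theta(d^k)$ function values. The lower bound holds for all adaptive algorithms, with unlimited computation. The upper bound is attained by a swarm that runs for a bounded number of rounds. A dichotomy for global minimization follows: either boundedly many gradients reach any fixed accuracy, or high accuracy is as expensive as learning the whole objective. For the Gaussian kernel with length scale below one, passing the usual algorithmic threshold costs $\Theta(d^5)$ values, and accuracy $\eps$ costs $d^{(1+o(1))\log(1/\eps)/\log\log(1/\eps)}$. The lower bounds apply in particular to Softmin Energy dynamics run for polynomially long times.
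\end{abstract}

\section{Introduction}
Gradient descent on a non-convex objective stops at a local minimum, and in the worst case no method finds the global one with fewer than exponentially many evaluations \cite{NY}. In practice one hopes that typical objectives are easier, and that many cooperating particles can go deeper than a single one.

Saviozzi, Agazzi, Carlei and Romito \cite{SACR} recently proposed coupling $n$ particles $\mathbf x=(x_1,\dots,x_n)$ through the Softmin Energy of the objective $f:\R^d\to\R$:
\begin{equation}\label{eq:softmin}
 J_\beta(\mathbf x)=\frac{\sum_i f(x_i)e^{-\beta f(x_i)}}{\sum_i e^{-\beta f(x_i)}},\qquad
 \dd\mathbf x_t=-n\nabla J_{\beta_t}(\mathbf x_t)\,\dd t+\sqrt{2\sigma}\,\dd B_t .
\end{equation}
They study its transition times in fixed dimension and report good performance as $d$ grows. They ask for rates on non-convex objectives, for the dependence on the ensemble size, and whether rates can be dimension-free. The same question stands behind every swarm method: how deep can one go on a typical high-dimensional landscape with a given number of evaluations?

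We answer it for the standard model of such a landscape. Let $\xi(q)=\sum_{p\ge1}\gamma_p^2q^p$ be entire, with all $\gamma_p\ge0$ and $\gamma_p>0$ for some $p\ge3$. Let the tensors $g_p\in(\R^d)^{\otimes p}$ have independent $N(0,1/d)$ entries, and set
\begin{equation}\label{eq:model}
 f(x)=-\sum_{p\ge1}\gamma_p\ip{g_p}{x^{\otimes p}},\qquad\text{so that}\qquad \E f(x)f(y)=\frac{\xi(\ip xy)}{d}.
\end{equation}
We minimize $f$ over the closed unit ball $\B$ and call $-f(x)$ the \emph{depth} of $x$. The model includes random polynomials and the Gaussian process with squared exponential kernel. As $d\to\infty$, the largest depth converges to a constant $\OPT$. The best known efficient algorithms reach a constant $\ALG\le\OPT$.

\subsection{Contribution}

\paragraph{The cost of every depth.} For each $k\ge1$ we give a formula for a threshold $E_k$. With $O(d^k)$ function values one can come arbitrarily close to depth $E_k$. With $o(d^{k+1})$ adaptive linear measurements of $f$, exceeding $E_k$ by any fixed amount is exponentially unlikely (Theorem~\ref{thm:main}). The reachable depth is therefore a step function of the exponent of the budget, and it jumps only at integers.

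\paragraph{A dichotomy for global optimization.} If $\ALG<\OPT$, then $\OPT-E_k$ is bounded above and below by tails of the series $\xi$ (Theorem~\ref{thm:global}). Accurately minimizing a random polynomial of degree $D$ then takes $\Theta(d^D)$ values, the order of its number of coefficients. If $\xi$ is not a polynomial, no fixed power of $d$ suffices for all accuracies.

\paragraph{The cost of passing the algorithmic threshold.} Whenever $\ALG<\OPT$, some depth beyond $\ALG$ is reached with $O(d^5)$ values (Theorem~\ref{thm:five}). The exponent $5$ is optimal, and the Gaussian kernel requires it (Theorem~\ref{thm:kernel}). On that landscape no swarm using $o(d^4)$ gradients improves on a single particle using boundedly many.

\subsection{Related work}

\paragraph{Swarm methods.} Global convergence results for interacting particles, such as \cite{BMV,FKR}, analyze one particular dynamics, mainly through its mean-field limit. They do not identify the best performance possible with a budget polynomial in $d$.

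\paragraph{Optimization of Gaussian landscapes.} The value $\OPT$ is given by the zero-temperature Parisi formula \cite{CS,JT}. The value $\ALG$ is reached by Subag's Hessian descent \cite{Subag} and by message passing \cite{AMS,HSalg}. The closest earlier results are those of Huang and Sellke \cite{HS,HSmulti}, who prove that algorithms with Lipschitz dependence on the coefficients of $f$ cannot exceed $\ALG$. Their class contains gradient descent and Langevin dynamics on dimension-free time scales. Sellke \cite{Sellke} proves a similar statement for low-degree polynomials in pure models. Benning and D\"oring \cite{BD} show that gradient span algorithms make asymptotically deterministic progress over a fixed number of steps. We assume no stability and treat all polynomial budgets, and $\ALG$ turns out to be the first of a sequence of thresholds. Lower bounds for adaptive queries to random matrices appear in \cite{SER,KW}.

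\paragraph{Techniques.} Our algorithm is a higher-order version of \cite{Subag}. Concatenating ground states along orthogonal increments is an idea from \cite{SubagFEL,HSparisi}. The packing step in Lemma~\ref{lem:list} adapts the Gaussian shift argument of Lata{\l}a \cite{Latala}. Lemma~\ref{lem:pin} is a variant of the pinning lemma \cite{Montanari,RT}, and Lemma~\ref{lem:decouple} adapts Talagrand's proof of his transport inequality \cite{Talagrand}. Lemma~\ref{lem:chaos} is a form of disorder chaos, which is known for even models \cite{CS}. To cover odd terms we follow Eldan's strategy \cite{Eldan} of first proving chaos at small correlation and then extending it by a Hermite expansion, as in \cite{Chatterjee}.

\subsection{Structure of the paper}
Section~\ref{sec:thresholds} defines the thresholds and states the main theorem. Section~\ref{sec:global} compares the thresholds with $\ALG$ and $\OPT$. Section~\ref{sec:applications} treats the Gaussian kernel and the dynamics \eqref{eq:softmin}. Complete proofs are in Appendix~\ref{app:proofs}.

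\section{Thresholds for Polynomial Budgets}\label{sec:thresholds}

\begin{definition}[Algorithms]
A \emph{measurement} is a finite linear combination of values and partial derivatives of $f$ at points of $\R^d$. An \emph{algorithm} chooses each measurement, and finally an output $x\in\B$, as a Borel function of the earlier answers and an independent random seed. We write $\Cost_d(E)$ for the least number of function values with which some algorithm reaches depth $E$ with probability at least $1/2$.
\end{definition}

A function value is one measurement and a gradient is $d$ measurements.

\subsection{The variational formula}
For a power series $\zeta$ with nonnegative coefficients and $\zeta(0)=0$, put
\begin{equation}\label{eq:GS}
 \GS(\zeta;s)=\inf_\phi\ \frac12\Big[\zeta'(0)\phi(0)+\int_0^s\Big(\zeta''\phi+\frac1\phi\Big)\Big].
\end{equation}
The infimum is over continuous, positive, nonincreasing, concave functions on $[0,s]$. A change of variables gives $\GS(\zeta;s)=\GS(\zeta(s\,\cdot);1)$. By \cite[Theorem 1]{CS}, the maximum of a centered Gaussian field with covariance $\zeta(\ip xy)/d$ over the sphere $|x|^2=s$ converges in $L^1$ to $\GS(\zeta;s)$. The infimum is attained when $\zeta\ne0$ and $s>0$. (The linear term plays the role of the external field in \cite{CS}, by rotation invariance.) In particular $\OPT=\GS(\xi;1)$.

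For $k\ge1$ define
\begin{align*}
 R_k(a,q)&=\xi'(q)-\sum_{i=0}^{k-1}\frac{\xi^{(i+1)}(a)}{i!}(q-a)^i\qquad(0\le a\le q),\\
 \Gamma_k(v,q,s)&=\GS\Big(t\mapsto vt+\sum_{i=2}^k\frac{\xi^{(i)}(q)}{i!}t^i\,;\ s\Big).
\end{align*}

\begin{definition}[Thresholds]
For a partition $\mathbf q=(0=q_0<q_1<\dots<q_K=1)$, put $v_0=\xi'(0)$ and $v_j=R_k(q_{j-1},q_j)$ for $j\ge1$. Set $E_0=0$ and
\begin{equation}\label{eq:Ek}
 V_k(\mathbf q)=\sum_{j=0}^{K-1}\Gamma_k(v_j,\,q_j,\,q_{j+1}-q_j),\qquad E_k=\sup_{\mathbf q}V_k(\mathbf q).
\end{equation}
\end{definition}

The formula describes the following method, which we call \emph{Taylor descent of order $k$}. Let $\T_mf$ be the Taylor polynomial of $f$ of degree $k$ at $m$. Start from $m_0=0$ and set $m_{j+1}=m_j+\Delta_j$, where $\Delta_j$ minimizes $\T_{m_j}f(m_j+\Delta)$ subject to
\[
 \Delta\perp m_0,\dots,m_j,\qquad |\Delta|^2=q_{j+1}-q_j .
\]
Each step finds the ground state of a landscape of degree $k$. Its linear term is the part of the gradient at $m_j$ that the previous Taylor polynomial failed to predict, and $v_j$ is the limiting squared norm of that part.

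\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Fix $\eps>0$.
\begin{enumerate}
\item[(a)] For every $k\ge0$ there is $c>0$ such that, for all large $d$, the output $x$ of any algorithm with at most $c\,d^{k+1}$ measurements satisfies
\[
 \Prob\big(f(x)\le-E_k-\eps\big)\le e^{-cd}.
\]
\item[(b)] For every $k\ge1$ there is $K$ such that, for all large $d$, some algorithm with $K$ rounds outputs a unit vector $x$ with
\[
 \Prob\big(f(x)\le-E_k+\eps\big)\ge1-\eps .
\]
Each round evaluates $O(d^k)$ function values in parallel, or alternatively $O(d^{k-1})$ gradients.
\end{enumerate}
Consequently $\Cost_d(E)=\Theta(d^k)$ whenever $E_{k-1}<E<E_k$.
\end{theorem}

\begin{proof}[Outline]
The full proof is in Appendix~\ref{app:main}. Part (b) is an analysis of Taylor descent. For part (a), we introduce an observer who follows an arbitrary algorithm, receives $o(d)$ bits of hints, and tracks the conditional mean $m_j$ of the final output $x$. There are two main points.
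\begin{itemize}
\item \textbf{Terms of order above $k$ give no gain.} The directions along which $o(d^{k+1})$ measurements can see these terms all correlate with a list of $e^{o(d)}$ vectors. If $x-m_j$ is about to become such a direction, a short hint moves the conditional mean by a constant distance. This can happen only boundedly often.
\item \textbf{Terms of order at most $k$ look typical.} The adaptive choice of $m_j$ shifts the coefficients of $f$ by a vector of bounded norm which the observer knows. The next increment of the conditional mean is asymptotically uncorrelated with that shift, so it gains at most $\Gamma_k$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}[Scaling with the ensemble size]
Consider $n=d^\alpha$ particles that evaluate gradients for a large but bounded number of iterations. The best depth that any interaction rule can approach is $E_{\lfloor\alpha\rfloor+1}$. Exchanging particles for iterations at a fixed total budget does not improve it.
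\end{remark}

\section{The Cost of Global Optimization}\label{sec:global}

The function $\xi'(q)-q\xi''(q)=\gamma_1^2-\sum_{p\ge3}p(p-2)\gamma_p^2q^{p-1}$ is strictly decreasing on $[0,1]$. Let $q_A$ be the largest point of $[0,1]$ at which it is nonnegative. The algorithmic threshold of \cite{HS,HSmulti} is
\[
 \ALG=\sqrt{q_A\,\xi'(q_A)}+\int_{q_A}^1\sqrt{\xi''(q)}\,\dd q .
\]
Write $\psi=(\xi'')^{-1/2}$.

\subsection{Reaching the global minimum}

\begin{theorem}\label{thm:global}
We have $\ALG=E_1=E_2\le E_3\le\dots\le\OPT$.
\begin{enumerate}
\item[(a)] If $q_A=1$, or if $\psi$ is concave on $(q_A,1]$, then $E_1=\OPT$. Any fixed accuracy is then reached with a number of gradients independent of $d$.
\item[(b)] Otherwise $\ALG<\OPT$, and there are $\delta,C>0$, depending only on $\xi$, such that
\begin{equation}\label{eq:gap}
 \sum_{p>k}\delta^p\gamma_p^2\ \le\ \OPT-E_k\ \le\ C\sum_{p>k}p\,\gamma_p^2\qquad\text{for all }k\ge1 .
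\end{equation}
If $\xi$ has degree $D$, then $\Cost_d(\OPT-\eps)=\Theta(d^D)$ for all small $\eps>0$. If $\xi$ is not a polynomial, then for every $k$ there is $\eps>0$ with $\Cost_d(\OPT-\eps)=\Omega(d^k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

\begin{remark}[Dimension-free rates]
Case (a) and the criterion for $\ALG=\OPT$ are known \cite{CS,Subag,AMS,HS}. Case (b) supplies the converse for all algorithms. Global optimization with a dimension-free number of gradients is possible if and only if the condition in (a) holds.
\end{remark}

\subsection{Passing the algorithmic threshold}
The exponent needed to approach $\OPT$ can be arbitrarily large. The exponent needed to improve on $\ALG$ is bounded by an absolute constant.

\begin{theorem}\label{thm:five}
If $\ALG<\OPT$, then $E_5>\ALG$. Hence there is $k\in\{3,4,5\}$ such that $\Cost_d(\ALG+\eps)=\Theta(d^k)$ for all small $\eps>0$.
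\end{theorem}
\begin{proof}
See Appendix~\ref{app:global}. Where $\psi$ is strictly convex, a single step of length $h$ in \eqref{eq:Ek} gains an amount of order $h^5$ over many short steps. Truncating at degree $5$ loses only $O(h^6)$.
\end{proof}

For $\xi(q)=q^3$ the exponent is $3$. The next section shows that $5$ also occurs.

\section{Applications}\label{sec:applications}

\subsection{The Gaussian kernel}
Let $\xi(q)=e^{-\kappa}(e^{\kappa q}-1)$ and let $z\sim N(0,e^{-\kappa}/d)$ be independent of $f$. Then $e^{\kappa(1-|x|^2)/2}(f(x)+z)$ is the stationary field with covariance $d^{-1}e^{-\kappa|x-y|^2/2}$. One evaluation at the origin reveals $z$. Our results therefore apply unchanged to minimizing this field on the unit sphere.

\begin{theorem}\label{thm:kernel}
If $\kappa\le1$, then $E_1=\OPT$. If $\kappa>1$, then
\[
 \ALG=E_1=E_2=E_3=E_4<E_5,\qquad \OPT-E_k=e^{-k\log k+O(k)} .
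\]
In this case, for all $\eps\in(0,\OPT)$ outside a countable set, $\Cost_d(\OPT-\eps)=\Theta(d^{k(\eps)})$ with $k(\eps)\sim\log(1/\eps)/\log\log(1/\eps)$ as $\eps\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:applications}.
\end{proof}

\subsection{Softmin Energy dynamics and other swarms}

\begin{corollary}\label{cor:swarm}
Fix $k\ge1$ and $\eps>0$, and let $n,T\ge1$ depend on $d$.
\begin{enumerate}
\item[(a)] Consider any method that evaluates $f$ and $\nabla f$ at $n$ particles in each of $T$ iterations. If $nT=o(d^k)$, then with probability $1-e^{-\Omega(d)}$ no particle ever visits a point of $\B$ of depth $E_k+\eps$ or more.
\item[(b)] Let $\mathbf x_t$ solve \eqref{eq:softmin} with each particle normally reflected in $\B$, from a start independent of $f$. Let $\sigma=\sigma_0/d$ and let $\beta_t\in[0,\bar\beta]$ be any deterministic schedule, with $\sigma_0,\bar\beta>0$ fixed. If $nT=o(d^{k/2})$, then $\Prob(\min_if(x_i(T))\le-E_k-\eps)\to0$.
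\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:applications}.
\end{proof}

Part (a) covers the discretized Softmin dynamics with arbitrary, even adaptive, parameters. It also covers consensus-based and particle swarm optimization. In part (b), $\sigma=\sigma_0/d$ is the scale at which noise and drift are comparable on $\B$, and $n=1$ gives Langevin dynamics.

\section{Conclusion}
On Gaussian landscapes, the depth available to a polynomial budget of evaluations is given by \eqref{eq:Ek}. An optimal use of a large swarm is to measure higher derivatives around a common center for a few rounds. When $\ALG<\OPT$, no interaction rule gives dimension-free global convergence.

\subsection{Limitations and Future Works}
We count evaluations, not arithmetic operations. For $k\ge3$ we know no polynomial-time implementation of a step of Taylor descent, and its finite differences need exact function values. We do not claim that the Softmin dynamics attains any $E_k$. All statements fix $k$ and $\eps$ before $d\to\infty$, and they leave open the cost exactly at a threshold. It would be interesting to find the optimal partitions in \eqref{eq:Ek} and to extend the result to the hypercube.

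\appendix
\section{Technical Proofs}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:thresholds}}\label{app:main}

\subsubsection*{Notation and standard facts}
Write $H=-f=\ip g\Phi$, where $g=(g_p)_p$ and $\Phi(x)=(\gamma_px^{\otimes p})_p$. Let $H_D$ and $\xi_D$ be the truncations to $p\le D$. We use $|\cdot|$ for Euclidean norms of vectors, matrices and tensors, and $\Pi_V$ for the orthogonal projection onto $V$. The \emph{jet} at $m$ consists of the derivatives of $H$ at $m$ of order at most $k$. It measures $g$ along the $O(d^k)$ vectors $\partial^\alpha\Phi(m)$, $|\alpha|\le k$. A random vector is \emph{standard} if its coordinates are independent $N(0,1/d)$. Limits are taken as $d\to\infty$ with all other parameters fixed, and $o_{\Prob}(1)$ denotes a term tending to $0$ in probability.

\medskip\noindent\textbf{(F1) Smoothness.} The injective norm $\|g_p\|=\max_{x_i\in\B}\ip{g_p}{x_1\otimes\dots\otimes x_p}$ has mean at most $p$, by the Sudakov--Fernique inequality. The $i$-th derivative of $H$ is bounded on $\B$, in injective norm, by $\sum_pp^i\gamma_p\|g_p\|$. These quantities are Lipschitz functions of $g$, so they exceed their means by $t$ with probability at most $e^{-cdt^2}$. For $H-H_D$, the mean of the corresponding bound tends to $0$ as $D\to\infty$, uniformly in $d$.

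\medskip\noindent\textbf{(F2) Ground states.} For a deterministic subspace $W$ of bounded codimension and any $C$,
\[
 \E\sup_{|c|\le C}\Big|\max_{y\in W,\,|y|=1}\sum_{i=1}^kc_i\ip{g_i}{y^{\otimes i}}-\GS\Big(\sum_{i=1}^kc_i^2t^i;1\Big)\Big|\to0 .
\]
For each $c$ this is the result of \cite{CS} quoted after \eqref{eq:GS}. It is uniform because the maximum is Lipschitz in $c$, by (F1). It follows that $\Gamma_k$ is continuous. By \eqref{eq:GS}, $\GS$ is nondecreasing in each coefficient of $\zeta$.

\medskip\noindent\textbf{(F3) Transport.} A law with relative entropy $\mathcal K$ with respect to the standard law can be coupled to it with mean squared distance at most $2\mathcal K/d$ \cite{Talagrand}. In one dimension the monotone coupling achieves this. Suppose that $g$ is standard and that $Z$ is a function of $g$ with finitely many values and Shannon entropy $\Ent(Z)$. Applying the inequality given $Z$, we can write $g=g^0+b$, with $g^0$ standard and independent of $Z$, and $\E|b|^2\le2\Ent(Z)/d$.

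\medskip\noindent\textbf{(F4) Diffuse vectors.} Call a random vector $u$ with $|u|\le2$ \emph{diffuse given $\G$} if $\Sigma=\E[uu^\top|\G]$ satisfies $\E\|\Sigma\|_{\rm op}\to0$. Then $\E|\Pi_Vu|^2\to0$ for every $\G$-measurable subspace $V$ of bounded dimension. Moreover $\E[u^{\otimes i}|\G]\to0$ in $L^2$ for every $i\ge1$. This is clear for $i=1$. For $i\ge2$, a conditionally independent copy $u'$ gives
\begin{equation}\label{eq:moments}
 \big|\E[u^{\otimes i}|\G]\big|^2=\E[\ip u{u'}^i|\G]\le4^{i-2}|\Sigma|^2\le4^{i-1}\|\Sigma\|_{\rm op}.
\end{equation}

\medskip\noindent\textbf{Decomposition of a step.} Define
\begin{align*}
 \Psi(m,u)&=\Phi(m+u)-\T_m\Phi(m+u),\\
 \Lambda(a,m,u)&=\T_m\Phi(m+u)-\Phi(m)-\nabla(\T_a\Phi)(m)[u].
\end{align*}
For points $m_0=0,m_1,m_2,\dots$ with increments $\Delta_j=m_{j+1}-m_j$,
\begin{equation}\label{eq:step}
 H(m_{j+1})-H(m_j)=\ip g{\Psi(m_j,\Delta_j)}+\ip{\ell_j}{\Delta_j}+\ip g{\Lambda(m_{j-1},m_j,\Delta_j)},
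\end{equation}
where $\ell_j=\nabla(\T_{m_{j-1}}H)(m_j)$. For $j=0$ we use the convention $\T_{m_{-1}}=0$.

Expand $(a+(m-a)+u)^{\otimes p}$ into tensor words in the letters $a$, $m-a$ and $u$. If $u,u'\perp a,m$, two words are orthogonal unless $u$ and $u'$ occupy the same positions. Hence
\begin{equation}\label{eq:cov}
 \ip{\Lambda(a,m,u)}{\Lambda(a,m,u')}=v(a,m)\ip u{u'}+\sum_{i=2}^k\frac{\xi^{(i)}(|m|^2)}{i!}\ip u{u'}^i ,
\end{equation}
where $v(a,m)\ge0$ is a continuous function of the Gram matrix of $(a,m)$ that does not depend on $d$. The part of $\Lambda$ that is linear in $u$ consists of the words with one letter $u$ and at least $k$ letters $m-a$. If $m-a\perp a$, these words are orthogonal, and counting them gives
\begin{equation}\label{eq:v}
 v(a,m)=\sum_{i\ge k}\frac{\xi^{(i+1)}(|a|^2)}{i!}|m-a|^{2i}=R_k(|a|^2,|m|^2).
\end{equation}
For $j=0$, \eqref{eq:cov} holds for all $u,u'$ with $v(m_{-1},m_0):=\xi'(0)$.

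\subsubsection*{Two lemmas for the lower bound}

\begin{lemma}\label{lem:list}
Let $j\ge1$, $\eta\in(0,1)$ and $\lambda>0$. There is $\rho>0$ such that the following holds for large $d$. Let $Q$ be a symmetric operator on $(\R^d)^{\otimes j}$ with $0\preceq Q\preceq \mathrm{Id}$ and $\tr Q\le\rho d^j$. Then there is a list of at most $e^{\lambda d}$ unit vectors such that every $u\in\B$ with $|Q^{1/2}u^{\otimes j}|\ge\eta$ satisfies $\ip uw\ge\eta^2/(8j)$ for some $w$ on the list.
\end{lemma}

Note that the correlation $\eta^2/(8j)$ does not depend on $\lambda$.

\begin{proof}
We use induction on $j$. Put $A=Q^{1/2}$ and $s=\min(1,\lambda/(2j))$, and choose $\eta'>0$ with $2^js^{-j}\eta'^2\le\eta^2/128$. For $I\subsetneq\{1,\dots,j\}$, let $Q_I$ be the partial trace of $Q$ over the factors outside $I$, divided by $d^{j-|I|}$. Then $0\preceq Q_I\preceq\mathrm{Id}$ and $\tr Q_I\le\rho d^{|I|}$. Let
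\[
 \mathcal U=\big\{u\in\B:\ \ip{u^{\otimes|I|}}{Q_Iu^{\otimes|I|}}\le\eta'^2\text{ for all }I\subsetneq\{1,\dots,j\}\big\}.
\]
We take $\rho\le\eta'^2$, so the condition for $I=\emptyset$ always holds.

\emph{Step 1: there is a family of $O(e^{\lambda d/2})$ subspaces of bounded dimension such that every $u\in\B$ has $\Pi_{V^\perp}u\in\mathcal U$ for some member $V$.}
For $j=1$ take $V=\{0\}$. Otherwise put $c'=\eta'^2/(8j)$ and apply the induction hypothesis to each $Q_I$ with $I\neq\emptyset$. For small $\rho$ this gives a list of $O(e^{\lambda c'^2d/2})$ unit vectors such that every vector of $\B\setminus\mathcal U$ has inner product at least $c'$ with one of them. Start from $V=\{0\}$. While $\Pi_{V^\perp}u\notin\mathcal U$, add to $V$ a listed vector with $\ip{\Pi_{V^\perp}u}{w}\ge c'$. Each addition lowers $|\Pi_{V^\perp}u|^2$ by at least $c'^2$. The final $V$ is therefore spanned by at most $1/c'^2$ listed vectors.

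\emph{Step 2: there is $\mathcal U_0\subset\mathcal U$ with at most $4e^{\lambda d/2}$ points whose image under $u\mapsto Au^{\otimes j}$ is an $\eta/4$-net of the image of $\mathcal U$.}
Under $\mu_u$, let $y_1,\dots,y_j$ be independent $N(u,\mathrm{Id}/(sd))$ vectors. Expand $y_1\otimes\dots\otimes y_j$ around $u^{\otimes j}$. The terms are uncorrelated, so for $u\in\mathcal U$,
\[
 \E_{\mu_u}\big|A(y_1\otimes\dots\otimes y_j)-Au^{\otimes j}\big|^2=\sum_{I\subsetneq\{1,\dots,j\}}s^{|I|-j}\ip{u^{\otimes|I|}}{Q_Iu^{\otimes|I|}}\le\frac{\eta^2}{128}.
\]
Thus the event $S_u=\{|A(y_1\otimes\dots\otimes y_j)-Au^{\otimes j}|<\eta/8\}$ has $\mu_u(S_u)\ge1/2$. Since $\E_{\mu_0}(\dd\mu_u/\dd\mu_0)^2=e^{jsd|u|^2}$, Cauchy--Schwarz gives $\mu_0(S_u)\ge e^{-\lambda d/2}/4$. Points whose images are $\eta/4$-separated have disjoint events $S_u$. A maximal set of such points is the required $\mathcal U_0$.

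\emph{Step 3: the list.}
For $u_0\in\mathcal U_0$, view the tensor $Qu_0^{\otimes j}$ as a linear map $M:\R^d\to(\R^d)^{\otimes(j-1)}$, with $|M|\le1$. Let $V(u_0)$ be the span of its right singular vectors with singular value at least $\eta^2/4$. Its dimension is at most $16/\eta^4$. The list is the union of $1/2$-nets of the unit spheres of all $V(u_0)$ and of all subspaces from Step 1. It has $O(e^{\lambda d/2})$ elements.

Suppose that $|Au^{\otimes j}|\ge\eta$, and take $V$ from Step 1. If $|\Pi_Vu|\ge\eta/(4j)$, the net of $V$ contains a suitable $w$. Otherwise $|u^{\otimes j}-(\Pi_{V^\perp}u)^{\otimes j}|\le\eta/4$, so $|Au^{\otimes j}-Au_0^{\otimes j}|\le\eta/2$ for some $u_0\in\mathcal U_0$. Then $|Mu|\ge\ip{Au_0^{\otimes j}}{Au^{\otimes j}}\ge\eta^2/2$. This forces $|\Pi_{V(u_0)}u|\ge\eta^2/4$, and the net of $V(u_0)$ contains a suitable $w$.
\end{proof}

We use the lemma in the following form. Let $\xi$ have degree $D$. Then $\Psi(m,u)=\sum_{i=k+1}^DL_i(m)u^{\otimes i}$, where the linear maps $L_i(m)$ have operator norms bounded uniformly in $d$ and $m\in\B$. For an orthogonal projection $P$, apply the lemma to $u/2$ and to a fixed multiple of each $L_i^\top PL_i$, whose trace is $O(\operatorname{rank}P)$. Letting $\lambda\to0$ slowly, we obtain:

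\begin{quote}
For each $\eta>0$ there is $c_\eta>0$ with the following property. For any sequence $\bar r=o(d^{k+1})$ there is $N=e^{o(d)}$ such that each $m\in\B$ and each $P$ of rank at most $\bar r$ admit a list $\mathcal W(m,P)$ of $N$ unit vectors with
\begin{equation}\label{eq:list}
 |u|\le2,\quad|P\Psi(m,u)|>\eta\quad\Longrightarrow\quad\max_{w\in\mathcal W(m,P)}\ip uw\ge c_\eta .
\end{equation}
\end{quote}
The triples $(m,P,\mathcal W)$ satisfying \eqref{eq:list} for all $u$ form a compact set, so the list can be chosen as a Borel function of $(m,P)$.

\begin{lemma}\label{lem:pin}
Let $x\in\B$ be random, let $\G$ be a $\sigma$-field, and let $N,L\ge1$ be integers. There is a $\G\vee\sigma(x)$-measurable variable $Y$ with at most $(2N)^L$ values such that, with $\G'=\G\vee\sigma(Y)$,
\[
 \E\max_{i\le N}\big|\ip{x-\E[x|\G']}{w_i}\big|\le L^{-1/2}
\]
for all $\G'$-measurable unit vectors $w_1,\dots,w_N$.
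\end{lemma}
\begin{proof}
Start from $\G$. Suppose that the bound fails for some list, and let $m$ be the current conditional mean. Reveal which $w\in\{\pm w_i\}$ maximizes $\ip{x-m}w$. The new conditional mean $m'$ satisfies $\E\ip{m'-m}w=\E\ip{x-m}w>L^{-1/2}$. Hence $\E|m'|^2-\E|m|^2=\E|m'-m|^2>1/L$. This can happen at most $L$ times.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}(a) for $k\ge2$}

\textbf{Reduction.} Suppose that the statement fails. Then, along a sequence $d\to\infty$, there are algorithms with $r=o(d^{k+1})$ measurements such that $H(x)\ge E_k+\eps$ with probability $e^{-o(d)}$. By (F1), for a large fixed $D$ the event
\[
 S=\Big\{H_D(x)\ge E_k+\eps/2,\ \max_{p\le D}\|g_p\|\le D+1\Big\}
\]
also has probability $e^{-o(d)}$. Fix values of the seed and of $(g_p)_{p>D}$ for which this remains true. The algorithm is now deterministic, and each measurement amounts to the inner product of $(g_p)_{p\le D}$ with a known vector. Replacing $\xi$ by $\xi_D$ does not increase any coefficient in \eqref{eq:Ek}, so it does not increase $E_k$. We may therefore assume that $\xi=\xi_D$ and $H=H_D$.

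For the rest of this proof, $\Prob$ and $\E$ refer to the law of $g$ \emph{conditioned on $S$}. Constants $C$ depend only on $\xi_D$ and $k$.

\medskip\noindent\textbf{The observer.} Fix $\eta\in(0,1)$ and an integer $K>1/c_\eta^2$. Let $\bar r=o(d^{k+1})$ be $r$ plus the size of $K$ jets, and take $N$ from \eqref{eq:list}. Choose $L\to\infty$ with $L\log(2N)=o(d)$.

We construct $\sigma$-fields $\G_j$, points $m_j$, and counters $t_j$. The counter records how many of the algorithm's measurements the observer has made. Let $\G_0$ be trivial, $m_0=0$ and $t_0=0$. Let $P_{j,t}$ be the projection onto the span of the algorithm's first $t$ measurement vectors and the jet vectors at $m_0,\dots,m_j$. Stage $j$, for $0\le j<K$, has three parts.
\begin{enumerate}
\item The observer receives the hint $t_{j+1}$. This is the largest $t\in[t_j,r]$ with $|P_{j,t}\Psi(m_j,x-m_j)|\le\eta$, or $t_j$ if there is none.
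\item The observer measures the jet at $m_j$, and then makes the algorithm's measurements numbered $t_j+1,\dots,t_{j+1}$.
\item The observer receives the hint $Y$ of Lemma~\ref{lem:pin}, applied to $x$ and everything seen so far.
\end{enumerate}
Let $\G_{j+1}$ be generated by the record up to this point. Put $m_{j+1}=\E[x|\G_{j+1}]$ and $\Delta_j=m_{j+1}-m_j$. All these objects are functions of $g$. The hints of all stages together range over a set $\mathcal Y$ of size at most $((r+1)(2N)^L)^K=e^{o(d)}$. Since $(m_j)_{j\ge1}$ is a martingale in $\B$, we have $\sum_j\E|\Delta_j|^2\le1$.

Let $j\ge1$. The bound of Lemma~\ref{lem:pin}, used with a top eigenvector of the conditional covariance, shows that $x-m_j$ is diffuse given $\G_j$. By Jensen's inequality, so is $\Delta_j$. Hence (F4) gives
\begin{equation}\label{eq:orth}
 \ip{\Delta_i}{\Delta_j}=o_{\Prob}(1)\qquad(i<j).
\end{equation}

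We claim that, for $0\le j<K$,
\begin{equation}\label{eq:unseen}
 |P_{j,t_{j+1}}\Psi(m_j,\Delta_j)|\le\eta+o_{\Prob}(1).
\end{equation}
For $j\ge1$ the list $\mathcal W(m_j,P_{j,t_j})$ is $\G_j$-measurable. By Lemma~\ref{lem:pin} and \eqref{eq:list}, the value $t=t_j$ is admissible in part 1 with probability $1-o(1)$. For $j=0$ it is always admissible, because $P_{0,0}\Psi(0,x)=0$. So $|P_{j,t_{j+1}}\Psi(m_j,x-m_j)|\le\eta$ with probability $1-o(1)$, and this quantity is always at most $C$. The difference $\Psi(m_j,x-m_j)-\Psi(m_j,\Delta_j)$ is a sum of bounded $\G_{j+1}$-measurable linear maps applied to $(x-m_{j+1})^{\otimes i}$, $i\ge1$. Taking expectations given $\G_{j+1}$ and using (F4) proves \eqref{eq:unseen}.

Next we show that the observer finishes. On $\{t_{j+1}<r\}$, the algorithm's next measurement vector is $\G_{j+1}$-measurable, and so is the list $\mathcal W(m_j,P_{j,t_{j+1}+1})$. By the definition of $t_{j+1}$, this list contains $w$ with $\ip{x-m_j}w\ge c_\eta$. By Lemma~\ref{lem:pin}, $\ip{x-m_{j+1}}w=o_{\Prob}(1)$. Thus on $\{t_K<r\}$ all $K$ increments have length at least $c_\eta-o_{\Prob}(1)$. But $\sum_j|\Delta_j|^2\le1+o_{\Prob}(1)$ by \eqref{eq:orth}, and $Kc_\eta^2>1$. So $t_K=r$ with probability $1-o(1)$, and on that event $m_K=x$. Therefore
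\begin{equation}\label{eq:target}
 \E H(m_K)\ge E_k+\eps/2-o(1).
\end{equation}

The next lemma removes the bias caused by choosing the points $m_j$ adaptively.

\begin{lemma}\label{lem:decouple}
Let $0\le j\le K$ and let $Z$ be $\G_j$-measurable with finitely many values. Then $g=g^0+b+b'$, where under $\Prob$:
\begin{itemize}
\item $g^0$ is standard and independent of $Z$;
\item $b$ is $\G_j$-measurable, lies in the span of the vectors measured before stage $j$, and satisfies $\E|b|^2\le2\Ent(Z)/d+o(1)$;
\item $\E|b'|^2=o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Orthonormalize the observer's measurement vectors in order, skipping dependent ones. After the last stage, continue measuring by a fixed rule until the vectors $e_1,e_2,\dots$ form a basis. Put $z_i=\ip g{e_i}$, and let $\mathcal H_i$ be generated by all answers and hints received before $z_i$. Then $e_i$ is $\mathcal H_i$-measurable, and so is the event $B_i$ that $z_i$ is measured before stage $j$.

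Let $\mathbb Q$ be the law under which $g$ is standard, the hints are uniform and independent of $g$ and of each other, and the observer uses the same rules to choose measurements from the record. (Extend the rules arbitrarily to records that do not occur under $\Prob$.) Under $\mathbb Q$, the law of $z_i$ given $\mathcal H_i$ is $\nu=N(0,1/d)$. The density of $\Prob$ with respect to $\mathbb Q$ is at most $|\mathcal Y|$ divided by the unconditioned probability of $S$, and so is at most $e^{o(d)}$. The chain rule for relative entropy gives
\[
 \sum_i\E\,\mathrm{KL}\big(\mathrm{Law}(z_i|\mathcal H_i)\,\|\,\nu\big)=o(d).
\]
Conditioning also on $Z$ adds the mutual information $I(z_i;Z|\mathcal H_i)$ to the $i$-th term. These additions sum to at most $\Ent(Z)$. Off $B_i$ the extra conditioning changes nothing, since $Z$ is already known.

Let $z_i^0$ be the image of $z_i$ under the monotone map from $\mathrm{Law}(z_i|\mathcal H_i,Z)$ to $\nu$. This law has no atoms, since its relative entropy is finite. Put
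\[
 g^0=\sum_iz_i^0e_i,\qquad b=\sum_i1_{B_i}(z_i-z_i^0)e_i,\qquad b'=\sum_i1_{B_i^c}(z_i-z_i^0)e_i .
\]
The moment bounds follow from (F3), and $b$ is a function of the record before stage $j$. For fixed $\omega$, the partial products of $\exp(\sqrt{-1}\,z_i^0\ip{e_i}\omega+\ip{e_i}\omega^2/(2d))$ form a bounded martingale for the filtration $\mathcal H_{i+1}\vee\sigma(Z)$. Since $\sum_i\ip{e_i}\omega^2=|\omega|^2$, we get $\E[e^{\sqrt{-1}\ip{g^0}\omega}|Z]=e^{-|\omega|^2/(2d)}$.
\end{proof}

We now bound the expectations of the three terms in \eqref{eq:step}. The middle term has mean zero, because $\ell_0=0$ and, for $j\ge1$, $\ell_j$ is bounded and $\G_j$-measurable while $\E[\Delta_j|\G_j]=0$.

\medskip\noindent\textbf{The terms of order above $k$.} Fix $\delta\in(0,1)$ and let $A_j=\{|\Delta_j|>\delta\}$, so that $\sum_j\Prob(A_j)\le\delta^{-2}$. Since $k\ge2$, off $A_j$ we have $|\ip g{\Psi(m_j,\Delta_j)}|\le C\delta|\Delta_j|^2$.

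On $A_j$, let $Z=(\tilde m,\tilde m')$ be the nearest points to $(m_j,m_{j+1})$ in an $\eta$-net of $\B$ of size at most $(3/\eta)^d$. Off $A_j$ let $Z=(0,0)$. Then $\Ent(Z)\le\log2+2d\,\Prob(A_j)\log(3/\eta)$. Apply Lemma~\ref{lem:decouple} at time $j+1$, and consider the three contributions to $\E[|\ip g{\Psi(m_j,\Delta_j)}|1_{A_j}]$.
\begin{itemize}
\item The vector $b'$ contributes $o(1)$.
\item The vector $b$ lies in the range of $P_{j,t_{j+1}}$. By \eqref{eq:unseen} and Cauchy--Schwarz, it contributes at most $\eta\,\E[|b|1_{A_j}]+o(1)\le C\eta\sqrt{\log(3/\eta)}\,\Prob(A_j)+o(1)$.
\item By independence, $\E|\ip{g^0}{\Psi(\tilde m,\tilde m'-\tilde m)}|=O(d^{-1/2})$. By (F1), returning from the net to $(m_j,m_{j+1})$ costs at most $C\eta\,\Prob(A_j)+o(1)$.
\end{itemize}
Summing over $j$,
\begin{equation}\label{eq:high}
 \sum_j\E|\ip g{\Psi(m_j,\Delta_j)}|\le C\delta+C\delta^{-2}\eta\sqrt{\log(3/\eta)}+o(1).
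\end{equation}

\medskip\noindent\textbf{The terms of order at most $k$.} We claim that
\begin{equation}\label{eq:low}
 \E\ip g{\Lambda(m_{j-1},m_j,\Delta_j)}\le\E\,\Gamma_k\big(v(m_{j-1},m_j),|m_j|^2,|\Delta_j|^2\big)+o(1).
\end{equation}
For $j=0$, apply Lemma~\ref{lem:decouple} at time $0$, where $b=0$, and then apply (F2) to $g^0$.

For $j\ge1$, let $Z=(\tilde a,\tilde m)$ be the nearest points to $(m_{j-1},m_j)$ in a $\theta$-net of $\B$ of size at most $(3/\theta)^d$, and apply Lemma~\ref{lem:decouple} at time $j$. Again $b'$ contributes $o(1)$. Since $\Delta_j$ is diffuse given $\G_j$, (F4) shows that $\E[\Lambda(m_{j-1},m_j,\Delta_j)|\G_j]\to0$ in $L^2$. The vector $b$ is $\G_j$-measurable and bounded in $L^2$, so it also contributes $o(1)$.

It remains to treat $g^0$. Let $u$ be the projection of $\Delta_j$ onto $\{\tilde a,\tilde m\}^\perp$. By (F4), $\E|u-\Delta_j|^2\to0$. By (F1), replacing $(m_{j-1},m_j,\Delta_j)$ with $(\tilde a,\tilde m,u)$ costs at most $C\theta+o(1)$. Given $Z$, the vector $g^0$ is standard. So \eqref{eq:cov} and (F2), which is uniform in the radius $|u|$, give
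\[
 \E\ip{g^0}{\Lambda(\tilde a,\tilde m,u)}\le\E\,\Gamma_k\big(v(\tilde a,\tilde m),|\tilde m|^2,|u|^2\big)+o(1).
\]
Letting $d\to\infty$ and then $\theta\to0$ proves \eqref{eq:low}, by uniform continuity.

\medskip\noindent\textbf{Conclusion.} The sum over $j$ of the $\Gamma_k$ terms in \eqref{eq:low} is a continuous function of the Gram matrix of $(m_1,\dots,m_K)$, which lies in a fixed compact set. Suppose that the increments are exactly orthogonal. By \eqref{eq:v}, the sum is then $V_k$ evaluated at the nondecreasing sequence $q_j=|m_j|^2\le1$. Deleting repeated points and appending the point $1$ cannot decrease it, so it is at most $E_k$. By \eqref{eq:orth} and compactness, the expectation of the sum is at most $E_k+o(1)$. Combining this with \eqref{eq:target} and \eqref{eq:high} gives
\[
 \eps/2\le C\delta+C\delta^{-2}\eta\sqrt{\log(3/\eta)} .
\]
This is false if we choose first $\delta$ and then $\eta$ small enough.\qed

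\subsubsection*{Analysis of Taylor descent}

\begin{lemma}\label{lem:chaos}
Let $X(y)=c_1\ip hy+G(y)$, where $G(y)=\sum_{i=2}^kc_i\ip{g_i}{y^{\otimes i}}$ and $h,g_2,\dots,g_k$ are independent and standard. Put $\zeta(t)=\sum_{i=1}^kc_i^2t^i$. For every $\eps>0$ there is a random unit vector $y$, a function of $G$, $h$ and independent noise, which is diffuse given $G$ and satisfies $\E X(y)\ge\GS(\zeta;1)-\eps-o(1)$.
\end{lemma}
\begin{proof}
We may assume $\zeta\ne0$. Let $\phi$ attain $\GS(\zeta;1)$ and put $c_0=1/(2\phi(0))$. We first show that, for a deterministic subspace $V$ of bounded dimension,
\begin{equation}\label{eq:slice}
 \E\max_{|y|=1}\big[X(y)+c_0|\Pi_Vy|^2\big]\le\GS(\zeta;1)+o(1).
\end{equation}
Fix $w\in V$ with $|w|^2=q<1$. Then $X(w)\to0$ in $L^1$, and the field $u\mapsto X(w+u)-X(w)$ on $V^\perp$ has covariance $(\zeta(q+\ip u{u'})-\zeta(q))/d$. By (F2) and the test function $\phi(q+\cdot)$, its maximum over $|u|^2=1-q$ converges in $L^1$ to a limit that is at most
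\[
 \frac12\Big[\zeta'(q)\phi(q)+\int_q^1\Big(\zeta''\phi+\frac1\phi\Big)\Big]\le\GS(\zeta;1)-\frac12\int_0^q\frac1\phi\le\GS(\zeta;1)-c_0q .
\]
Both inequalities use that $\phi$ is nonincreasing. A finite net of values of $w$, together with (F1), gives \eqref{eq:slice}.

Write $g=(g_2,\dots,g_k)$, let $g'$ be an independent copy, and fix $\rho\in(0,1)$. Let $X^\rho$ be the field built from $h$ and $\rho g+\sqrt{1-\rho^2}g'$. Let $y$ be a maximizer of $X^\rho$ on the sphere, chosen as a Borel function of that field. By (F1), $\E X(y)\ge\GS(\zeta;1)-C\sqrt{1-\rho}-o(1)$. Put $M=\E[yy^\top|g]$ and $\varphi_d(\rho)=\E|M|^2$. It suffices to show that $\varphi_d(\rho)\to0$ for each $\rho<1$.

For $t\in(0,1)$, let $a_t$ be the expected sum of the eigenvalues of $M$ that exceed $t$. There are at most $1/t$ such eigenvalues, and at most $a_t/t$ on average. Let $Z$ list the nearest points to the corresponding orthonormal eigenvectors in a $1/2$-net of the sphere of size at most $5^d$. Let $V$ be the span of $Z$. Each of these eigenvectors has squared projection at least $3/4$ on $V$, so $\E|\Pi_Vy|^2\ge3a_t/4$. Also $\Ent(Z)\le\log(1+1/t)+(a_t/t)\,d\log5$.

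By (F3), $g=g^0+b$ with $g^0$ independent of $Z$ and $\E|b|^2\le4a_t/t+o(1)$. We take $(g,g^0)$ independent of $(h,g')$. Apply \eqref{eq:slice}, given $Z$, to the field built from $h$ and $\rho g^0+\sqrt{1-\rho^2}g'$. Bound the contribution of $b$ by the first inequality in \eqref{eq:moments}, which applies because only orders $i\ge2$ occur. This gives
\[
 \GS(\zeta;1)-o(1)\le\E X^\rho(y)\le\GS(\zeta;1)-\tfrac34c_0a_t+C\rho\sqrt{a_t\varphi_d(\rho)/t}+o(1).
\]
Hence $a_t\le C\rho^2\varphi_d(\rho)/t+o(1)$, with $C$ depending only on $\zeta$.

We have $\varphi_d(\rho)=\int_0^1a_t\,\dd t$ and $a_t\le1$. Suppose that $\varphi=\limsup_d\varphi_d(\rho)$ is positive. Splitting the integral at $t=\varphi/2$ and using Fatou's lemma gives $\varphi\le\varphi/2+C\rho^2\varphi\log(2/\varphi)$. So in all cases
\[
 \limsup_d\varphi_d(\rho)\le2e^{-1/(2C\rho^2)} .
\]
Finally, $M$ is the Gaussian noise operator with parameter $\rho$ applied to a matrix-valued function of $g$ that does not depend on $\rho$ and has norm at most $1$. Its Hermite expansion gives $\varphi_d(\rho)=\sum_{i\ge0}\alpha_{i,d}\rho^{2i}$, with $\alpha_{i,d}\ge0$ and $\sum_i\alpha_{i,d}\le1$. Dividing the last display by $\rho^{2i}$ and letting $\rho\to0$ shows that $\alpha_{i,d}\to0$ for each $i$. Therefore $\varphi_d(\rho)\to0$ for all $\rho<1$.
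\end{proof}

\begin{lemma}\label{lem:descent}
For every $k\ge1$ and every partition $\mathbf q$, Taylor descent satisfies $\E H(m_K)\ge V_k(\mathbf q)-o(1)$.
\end{lemma}
\begin{proof}
Let $\mathcal F_j$ be generated by the jets at $m_0,\dots,m_{j-1}$. It determines $m_j$. By induction on the measurements, given $\mathcal F_j$ the component of $g$ orthogonal to those jet vectors keeps its original Gaussian law.

A jet vector at $m_i$ is a combination of tensor words in which all but at most $k$ letters equal $m_i$. It is therefore orthogonal to any word with $k+1$ letters orthogonal to $m_i$. This has two consequences. First, $\ip g{\Psi(m_j,\Delta_j)}$ has mean zero given $\mathcal F_{j+1}$. Second, for $u\in W=\{m_0,\dots,m_j\}^\perp$, the part of $\Lambda(m_{j-1},m_j,u)$ that is linear in $u$ is orthogonal to all earlier jet vectors. It is also orthogonal to the parts of higher degree on $W$. Given $\mathcal F_j$, it therefore produces a centered Gaussian linear form on $W$ that is independent of those parts. Its variance is given by \eqref{eq:v}. With $s=q_{j+1}-q_j$ and a standard $h\in\R^d$ independent of $g$, we obtain
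\begin{equation}\label{eq:gain}
 \E[H(m_{j+1})-H(m_j)]=\E\max_{u\in W,\,|u|^2=s}\Big[\ip{\ell_j+\sqrt{v_j}\,h}u+\sum_{i=2}^k\frac{\nabla^iH(m_j)[u^{\otimes i}]}{i!}\Big].
\end{equation}

In the last sum, replace $H$ by $H_D$. Replace $m_j$ there by its nearest point $Z$ in a $\theta$-net, of size $e^{O(d)}$, of the sphere of radius $\sqrt{q_j}$. By (F1), the error tends to $0$ as $D\to\infty$ and $\theta\to0$, uniformly in $d$. By (F3), write $(g_p)_{p\le D}=g^0+b$, independently of $h$, with $g^0$ independent of $Z$ and $\E|b|^2=O(1)$.

Given $Z$, the terms coming from $h$ and $g^0$, evaluated at $u=\sqrt s\,y$ with $y\in Z^\perp$, have the law of a field as in Lemma~\ref{lem:chaos}. (Losing one dimension only rescales the field by $1+o(1)$.) Let $y$ be the vector which that lemma provides. It depends on $(g,g^0)$ only through $Z$ and the corresponding field $G$, so it is diffuse given $(g,g^0)$. By (F4), the terms involving $\ell_j$ and $b$ have mean $o(1)$ at $u=\sqrt s\,y$. Also by (F4), $\sqrt s\,y$ is within $o(1)$ in $L^2$ of a point that is admissible in \eqref{eq:gain}. By (F1), moving to that point changes the mean of the bracket by $o(1)$. Let $d\to\infty$, then $\eps,\theta\to0$, and then $D\to\infty$. The lower limit of \eqref{eq:gain} is at least $\Gamma_k(v_j,q_j,s)$. Sum over $j$.
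\end{proof}

\subsubsection*{End of the proof of Theorem~\ref{thm:main}}
Taylor descent of order $k$ uses $O(d^k)$ measurements, and $H(m_K)$ is bounded in $L^2$. So Lemma~\ref{lem:descent} and part (a) for $k+1\ge2$ give $E_k\le E_{k+1}$ for all $k\ge1$. Lemma~\ref{lem:alg} below, whose proof uses only the formula \eqref{eq:Ek}, then gives $E_1=E_2=\ALG$. Thus (a) for $k=1$ follows from (a) for $k=2$.

For $k=0$, let $P$ project onto the $r\le cd$ measured vectors. Then $H(x)\le\sqrt{\xi(1)}\,|Pg|+\ip g{(\mathrm{Id}-P)\Phi(x)}$. Here $d|Pg|^2$ is dominated by a $\chi^2_r$ variable, and the last term is conditionally a centered Gaussian with variance at most $\xi(1)/d$. This proves (a) for small $c$.

For (b), choose $\mathbf q$ with $V_k(\mathbf q)\ge E_k-\eps^2/2$. Part (a) gives $\E(H(m_K)-E_k)_+\to0$. Lemma~\ref{lem:descent} then gives $\E(E_k-H(m_K))_+\le\eps^2/2+o(1)$, so by Markov's inequality the failure probability is at most $\eps/2+o(1)$.

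It remains to obtain the jets from values or gradients. Let the algorithm round each derivative to a grid of mesh $d^{-k}$ with an independent uniform offset. This changes each Taylor polynomial by $o(1)$ on $\B$. Given the offsets, $m_{j+1}$ is still $\mathcal F_{j+1}$-measurable, so \eqref{eq:gain} holds up to $o(1)$ and the analysis is unchanged. Each derivative of order between $1$ and $k$ is a limit of difference quotients. All these quotients together use $O(d^k)$ values or $O(d^{k-1})$ gradients. For each $d$, a small enough spacing yields the same rounded numbers with probability at least $1-1/d$.\qed

\subsection{Proofs of Section~\ref{sec:global}}\label{app:global}

Write $\mathcal P(\phi)=\frac12[\xi'(0)\phi(0)+\int_0^1(\xi''\phi+1/\phi)]$. Let $\phi_*$ be the minimizer in \eqref{eq:GS}, so that $\mathcal P(\phi_*)=\OPT$. For $b\in(0,1]$ put $\psi_b(q)=\psi(\max(q,b))$. If $q_A<b\le1$, then $\xi'(b)\le b\xi''(b)$, and hence
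\begin{equation}\label{eq:psib}
 \mathcal P(\psi_b)\le b\sqrt{\xi''(b)}+\int_b^1\sqrt{\xi''}\ \longrightarrow\ \ALG\qquad\text{as }b\downarrow q_A .
\end{equation}

\begin{lemma}\label{lem:test}
Let $\phi$ be continuous, positive and nonincreasing on $[0,1]$, and concave on each interval of the partition $\mathbf q$. Then
\[
 V_k(\mathbf q)\le\mathcal P(\phi)-\frac12\sum_j\int_{q_j}^{q_{j+1}}R_k(q_j,q)\,|\phi'(q)|\,\dd q .
\]
In particular $E_k\le\OPT$.
\end{lemma}
\begin{proof}
The series defining the $j$-th term of $V_k$ has second derivative $\xi''(q)-\partial_qR_k(q_j,q)$ at $t=q-q_j$. Use $\phi(q_j+\cdot)$ in \eqref{eq:GS} and integrate by parts:
\[
 2\Gamma_k(v_j,q_j,q_{j+1}-q_j)\le v_j\phi(q_j)-v_{j+1}\phi(q_{j+1})+\int_{q_j}^{q_{j+1}}\Big(\xi''\phi+\frac1\phi-R_k(q_j,\cdot)|\phi'|\Big).
\]
Sum over $j$, using $v_0=\xi'(0)$ and $v_K\ge0$.
\end{proof}

\begin{lemma}\label{lem:alg}
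$E_1\ge\ALG\ge E_2$.
\end{lemma}
\begin{proof}
In \eqref{eq:GS} we have $\phi(0)\ge s^{-1}\int_0^s\phi$. Together with the AM--GM inequality, this shows that a constant $\phi$ is optimal when $\zeta$ has degree at most $2$. Hence
\begin{equation}\label{eq:Gamma12}
 \Gamma_1(v,q,s)=\sqrt{sv},\qquad\Gamma_2(v,q,s)=\sqrt{s\,(v+\xi''(q)s)} .
\end{equation}

Let $k=1$. If $q_A>0$, then $\gamma_1>0$ and $\xi'(q)/q$ is strictly decreasing on $(0,q_A]$. So the iteration $q_{j+1}=q_A\xi'(q_j)/\xi'(q_A)$, started at $0$, increases to $q_A$. It satisfies $v_j=(q_{j+1}-q_j)\xi'(q_A)/q_A$, so its steps sum to $\sqrt{q_A\xi'(q_A)}$ in the limit. Stop it after many steps, or omit it if $q_A=0$, and continue with a fine uniform mesh. The remaining terms approximate $\int_{q_A}^1\sqrt{\xi''}$. Thus $E_1\ge\ALG$.

Let $k=2$. If $q_A=1$, a constant $\phi$ gives $E_2\le\OPT\le\sqrt{\xi'(1)}=\ALG$. Otherwise let $W$ be the piecewise linear function with $W(q_j)=\xi'(q_j)-v_j$. Then $W(0)=0$, and $V_2(\mathbf q)=\int_0^1\sqrt{W'}$ by \eqref{eq:Gamma12}. On $[q_j,q_{j+1}]$, $W$ lies below the tangent to the convex function $\xi'$ at $q_j$, so $W\le\xi'$. Since $\psi_b$ is nonincreasing, AM--GM and integration by parts give
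\[
 \int_0^1\sqrt{W'}\le\frac12\int_0^1\Big(W'\psi_b+\frac1{\psi_b}\Big)\le\mathcal P(\psi_b).
\]
Now apply \eqref{eq:psib}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The chain $\ALG=E_1=E_2\le E_3\le\dots\le\OPT$ has been proved above, as has the case $q_A=1$. Let $q_A<1$.

If $\psi$ is concave on $(q_A,1]$, then each $\psi_b$ with $b>q_A$ is concave, and \eqref{eq:psib} gives $\OPT\le\ALG$. Conversely, since $\xi'(q)/q$ decreases on $(0,q_A]$ and $\phi_*$ is nonincreasing, integration by parts and AM--GM show that $[0,q_A]$ contributes at least $\sqrt{q_A\xi'(q_A)}$ to $\mathcal P(\phi_*)$. The rest contributes at least $\int_{q_A}^1\sqrt{\xi''}$, with equality only if $\phi_*=\psi$ there. So $\ALG<\OPT$ if $\psi$ is not concave on $(q_A,1]$. Assume this from now on.

\emph{Upper bound in \eqref{eq:gap}.} The partition $\{0,1\}$ gives $E_k\ge\GS(\xi_k;1)$. Suppose that $\xi_k\ne0$ and let $\phi$ attain $\GS(\xi_k;1)$. Concavity gives $\phi(q)\ge(1-q)\phi(0)$, so $\phi(0)\xi_k(1)\le2\GS(\xi_k;1)\le2\,\OPT$. Moreover
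\[
 \OPT\le\mathcal P(\phi)\le\GS(\xi_k;1)+\tfrac12\phi(0)\sum_{p>k}p\gamma_p^2 .
\]
The finitely many $k$ with $\xi_k=0$ are covered by enlarging $C$.

\emph{Lower bound in \eqref{eq:gap}.} Let $q_*$ be the last point at which $\phi_*=\phi_*(0)$. We first show that $q_*\le q_A$. Put
\[
 U(q)=\int_q^1\Big(\xi'(s)-\int_0^s\phi_*^{-2}\Big)\dd s .
\]
The optimality conditions of \cite[Theorem 2]{CS} state that $U'(1)=0$, that $U\ge0$, and that $U$ vanishes on the support of the measure $-\phi_*''$. If $0<q_*<1$, then $q_*$ belongs to this support. If $q_*=1$, then $U(1)=U'(1)=0$. In both cases $U'(q_*)=0$ and $U''(q_*)\ge0$. This means that $\xi'(q_*)=q_*\phi_*(0)^{-2}\ge q_*\xi''(q_*)$, so $q_*\le q_A$.

Using \eqref{eq:psib}, fix $b>q_A$ with $\mathcal P(\psi_b)<(\ALG+\OPT)/2$. Given $\mathbf q$, let $\phi$ interpolate $\psi_b$ linearly between the points of $\mathbf q\cup\{q_A\}$. It is constant on $[0,q_A]$, and hence concave on every interval of $\mathbf q$. By uniform continuity there is $\theta>0$, depending only on $\xi$, with the following property. If each interval of $\mathbf q$ meets $[q_A,1]$ in length less than $2\theta$, then $\mathcal P(\phi)\le(\ALG+\OPT)/2$. For such $\mathbf q$, Lemma~\ref{lem:test} gives $V_k(\mathbf q)\le(\ALG+\OPT)/2$.

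For any other $\mathbf q$, some $[q_j,q_{j+1}]\cap[q_A,1]$ contains an interval of length $2\theta$. On the second half of that interval, $q\ge q_*+\theta$. By concavity, $|\phi_*'|\ge c$ there, for a constant $c>0$ depending only on $\xi$. On the same half, $R_k(q_j,q)\ge\sum_{p>k}\gamma_p^2\theta^{p-1}$. Lemma~\ref{lem:test} with $\phi_*$ gives
\[
 V_k(\mathbf q)\le\OPT-\frac c2\sum_{p>k}\theta^p\gamma_p^2 .
\]
The two cases prove the lower bound for small $\delta$. The statements about $\Cost_d$ follow from \eqref{eq:gap} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
By Theorem~\ref{thm:global} there is $a\in(q_A,1)$ with $\psi''(a)>0$. Let $h>0$ be small, and put $b=a+h$ and $v=R_5(a,b)=O(h^5)$. We build a partition in four pieces and bound their contributions to $V_5$.

On $[0,a]$, apply the inequality $E_5\ge\ALG$ to $\xi(a\,\cdot)$ and rescale. This gives partitions of $[0,a]$ that contribute at least $\ALG-\int_a^1\sqrt{\xi''}$, up to an arbitrarily small error.

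Take $[a,b]$ as a single step. Let $S$ be the cubic Taylor polynomial of $\xi''$ at $a$, and put $\chi=S^{-1/2}$. Dropping the linear term in \eqref{eq:GS}, this step contributes at least
\[
 \int_a^b\sqrt S+\inf_\phi\int_a^b\frac{(\chi-\phi)^2}{2\phi\chi^2}.
\]
For small $h$ we have $\chi''\ge c>0$ on $[a,b]$. Since $\phi$ is concave, $e=\chi-\phi$ satisfies $e(q)-2e(q+h/3)+e(q+2h/3)\ge ch^2/9$ for $q\in[a,a+h/3]$. So $|e|\ge ch^2/36$ on a set of measure at least $h/3$. As $\phi\le\chi+|e|$, the infimum is at least $c'h^5$, with $c'>0$ independent of $h$. Also $\int_a^b(\xi''-S)=v$, and the integrand is nonnegative. So the step contributes at least
\[
 \int_a^b\sqrt{\xi''}-\tfrac12\psi(b)v+c'h^5-O(h^6).
\]

Take $[b,b+h^3]$ as the next step. By \eqref{eq:Gamma12}, it contributes at least
\[
 \Gamma_2(v,b,h^3)=\int_b^{b+h^3}\sqrt{\xi''}+\tfrac12\psi(b)v+O(h^6).
\]

On $[b+h^3,1]$ use a fine mesh and the bound $\Gamma_5(\,\cdot\,,q,s)\ge s\sqrt{\xi''(q)}$. Adding the four pieces gives $E_5\ge\ALG+c'h^5-O(h^6)$, which exceeds $\ALG$ for small $h$.
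\end{proof}

\subsection{Proofs of Section~\ref{sec:applications}}\label{app:applications}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Here $q_A=\min(1,1/\kappa)$, $\psi$ is strictly convex, and $\gamma_p^2=e^{-\kappa}\kappa^p/p!$. Theorems~\ref{thm:main}, \ref{thm:global} and~\ref{thm:five} give every claim except $E_4\le\ALG$ for $\kappa>1$.

Given $\mathbf q$, let $\phi$ interpolate $\psi_{q_A}$ linearly between the points of $\mathbf q\cup\{q_A\}$. Then
\[
 \mathcal P(\phi)=\ALG+\frac12\int_{q_A}^1\Big(\xi''\phi+\frac1\phi-2\sqrt{\xi''}\Big).
\]
The remainder $R_4(a,q)$ is nonincreasing in $a$. By Lemma~\ref{lem:test}, it therefore suffices to show that on each linear piece $[a,b]\subset[q_A,1]$,
\[
 \int_a^b\Big(\xi''\phi+\frac1\phi-2\sqrt{\xi''}\Big)\le|\phi'|\int_a^bR_4(a,q)\,\dd q .
\]
Substitute $t=\kappa(q-a)\in[0,2u]$ and divide both sides by $\sqrt{\xi''(a)}/\kappa$. This reduces to the case $\xi''=e^t$ and $\phi=1-st$, where $s=(1-e^{-u})/(2u)$. The inequality becomes
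\[
 s(e^{2u}-1)+\frac us-3(e^u-1)\le s\Big(e^{2u}-\sum_{i=0}^4\frac{(2u)^i}{i!}\Big).
\]
After rearranging and dividing by $e^u-1$, it reads
\[
 e^{-u}\Big(1+u+\frac23u^2+\frac13u^3\Big)+2\Big(\frac{u/2}{\sinh(u/2)}\Big)^2\le3 .
\]
The first term is at most $1+\frac{u^2}6(1+u)e^{-u}$. Since $(\sinh z/z)^2\ge1+z^2/3$, the second is at most $2-\frac{u^2}6(1+u^2/12)^{-1}$. Their sum is at most $3$, because $(1+u)(1+u^2/12)\le e^u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:swarm}]
For (a), run the method and output the deepest point of $\B$ that it visited. This uses $O(dnT)=o(d^{k+1})$ measurements, so Theorem~\ref{thm:main}(a) applies.

For (b), condition on the event that $f$ and its first two derivatives are bounded by $C$ on $\B$. By (F1) it has probability $1-o(1)$. The $i$-th block of the drift $F_t=-n\nabla J_{\beta_t}$ is
\[
 -\frac{e^{-\beta_tf(x_i)}}{\frac1n\sum_je^{-\beta_tf(x_j)}}\,\big[1-\beta_t(f(x_i)-J_{\beta_t}(\mathbf x))\big]\nabla f(x_i).
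\]
It is a bounded Lipschitz function of $x_i$ and of two empirical averages of Lipschitz functions. Hence $|F_t(\mathbf x)-F_t(\mathbf y)|\le C|\mathbf x-\mathbf y|$, uniformly in $n$ and $d$. Since $\B$ is convex, reflection does not increase the distance to a point of $\B$. It\^o's formula therefore gives $\E|x_i(t)-x_i(s)|^2\le C(t-s)$.

Let $h=d^{-k/2}$. Let $\hat{\mathbf x}$ be the reflected process with the same start and with drift $F_t(\hat{\mathbf x}_{h\lfloor t/h\rfloor})$. Simulating it and returning the deepest particle at time $T$ is an algorithm with $O(dnT/h)=o(d^{k+1})$ measurements. It reaches depth $E_k+\eps$ with probability $\hat\pi\le2e^{-cd}$.

By Girsanov's theorem, the relative entropy of the law of $(f,\mathbf x)$ with respect to that of $(f,\hat{\mathbf x})$ is at most
\[
 \frac1{4\sigma}\int_0^T\E\big|F_t(\mathbf x_t)-F_t(\mathbf x_{h\lfloor t/h\rfloor})\big|^2\,\dd t\le C\,d\,nTh=o(d).
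\]
By the data processing inequality, the probability that $\mathbf x_T$ contains a particle of depth at least $E_k+\eps$ is at most $(o(d)+\log2)/\log(1/\hat\pi)$, which tends to $0$.
\end{proof}

\end{document}
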